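# Convergence of Markov chains via local weak Poincaré inequalities, with sharp rates for pseudo-marginal MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Lee, Power and Wang showed that a weak Poincaré inequality on the whole state space bounds the convergence rate of a Markov chain. We prove that such an inequality on a single subset suffices. The additional error is governed by the probability that two independent stationary copies of the chain are seldom in that subset together, and its coefficient is optimal. Neither reversibility nor irreducibility is assumed. Up to absolute constants, the bound contains their theorem for the oscillation and $\mathrm L^p$ norms, and it also covers small sets and chains of which no power satisfies a global inequality. We apply it to pseudo-marginal algorithms with uniformly integrable weights and marginal acceptance probabilities bounded below. Polynomial exponents $\alpha_1$ for the marginal chain and $\alpha_2$ for the weights then combine to the optimal exponent $\alpha_1\wedge\alpha_2$, in place of $\alpha_1\alpha_2/(1+\alpha_1+\alpha_2)$. When the weights are the bottleneck, we identify the rate to first order.

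## 1 Introduction

### 1.1 Motivation

Weak Poincaré inequalities were introduced for Markov semigroups by Röckner and Wang [15], and brought to the study of Markov chain Monte Carlo (MCMC) by Andrieu, Lee, Power and Wang [1]. The basic convergence theorem [1, Theorem 8] states that, for a $\mu$-invariant kernel $P$,
$$
\operatorname{Var}_\mu(f)\le s\,\mathcal E(P^*P,f)+\beta(s)\Phi(f)\quad\text{for all }s,f
\qquad\Longrightarrow\qquad
\|P^nf-\mu(f)\|_2^2\le F^{-1}(n)\,\Phi(f),
$$
where $F$ is computed from $\beta$. Later work [3, 11, 14] has supplied many ways to verify the hypothesis, and continues to rely on this implication.

The hypothesis asks that one step of the chain dissipate variance everywhere. The coupling method asks for good behaviour only on a set $C$, and pays for the rest of the space through the number of simultaneous visits of two copies to $C$ [16]. However, it requires a minorization on $C$, which may be unavailable or quantitatively poor.

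Several works connect the two approaches. For diffusions, Lyapunov functions are combined with local Poincaré inequalities in [6]. In discrete time this is done in [18] and [2, Section 4.3], under reversibility or additional hypotheses, with a global inequality as the intermediate step. For finite reversible chains, mixing times are bounded through traces and occupation times in [13].

Our main result, Theorem 3, removes the need for a global inequality. Suppose that only the variance over $C$ is controlled, with $\Phi=\|\cdot\|_{\rm osc}^2$. Then for all $n$ and $m$,
$$
\|P^nf-\mu(f)\|_2^2\le\Big\{\frac12\,\mathbb P(N_n<3m)+16\,\frac{n+1}{m}\,F^{-1}\Big(\frac m4\Big)\Big\}\|f\|_{\rm osc}^2,
$$
where $N_n$ counts the simultaneous visits to $C$ of two independent stationary copies. The choice $C=\mathsf E$ returns [1, Theorem 8] up to absolute constants. We treat the oscillation and $\mathrm L^p$ norms, which are the functionals used for chains in the applications of [1], and not an abstract $\Phi$.

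The coefficient $1/2$ is sharp, and this lets us find exact rates for pseudo-marginal algorithms [4]. In [1], the inequality for the marginal chain is composed with the tail of the weights, so the two slowdowns multiply. The same product structure appears in the recent decomposition bounds [14, Corollary 15]. We show that for uniformly integrable weights the two contributions add, and that both are necessary. Earlier lower bounds for these chains are in [3, Section 4]. For independent proposals, upper bounds through rejection probabilities are obtained by coupling in [8].

Section 2 states the main theorem and gives two consequences for nonreversible chains. Section 3 specializes it to reversible chains with long holding times, and Section 4 treats pseudo-marginal algorithms. The longer proofs are deferred to the appendices.

### 1.2 Notation

- $(\mathsf E,\mathcal F,\mu)$ is a probability space, $P$ is a $\mu$-invariant Markov kernel, and $P^*$ is its adjoint on $\mathrm L^2(\mu)$. Pointwise hypotheses need only hold almost everywhere.
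- $\mathcal E(T,f):=\langle(\mathrm{Id}-T)f,f\rangle$. In particular,
$$\mathcal E(P^*P,f)=\|f\|_2^2-\|Pf\|_2^2=\int\mu(\mathrm dz)P(z,\mathrm dy)\,[f(y)-Pf(z)]^2.\tag{1}$$
- A reversible $P$ is *positive* if its spectrum lies in $[0,1]$. In that case $\mathcal E(P^2,f)\ge\mathcal E(P,f)$.
- For $C\in\mathcal F$, $\operatorname{Var}_C(f):=\inf_{c\in\mathbb R}\int_C(f-c)^2\,\mathrm d\mu$.
- We fix $p\in(2,\infty]$, and put $\Delta f(z,z'):=f(z)-f(z')$ and $\Phi(f):=\|\Delta f\|_{\mathrm L^p(\mu\otimes\mu)}^2$. Then $\|f-\mu(f)\|_p^2\le\Phi(f)\le4\|f\|_p^2$, and neither $P$ nor $P^*$ increases $\Phi$. For $p=\infty$, $\Phi(f)=\|f\|_{\rm osc}^2$.
- $\mathfrak a\in(0,1]$ is any constant with $\operatorname{Var}_\mu\le\mathfrak a\,\Phi$. The value $\mathfrak a=1$ is always allowed.
- $(Z_k)$ and $(Z_k')$ are independent chains with kernel $P$ and initial law $\mu$. Given $C$,
$$N_n:=\#\{0\le k\le n:\ Z_k\in C,\ Z_k'\in C\}.$$
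- We measure convergence by
$$d(n):=\sup\big\{|\langle g,P^nf\rangle-\mu(g)\mu(f)|:\ \|f\|_{\rm osc}\le1,\ \|g\|_{\rm osc}\le1\big\}.$$
Thus $\|P^nf-\mu(f)\|_2^2\le d(n)\|f\|_{\rm osc}^2$, and for reversible $P$ the best constant in this inequality is $d(2n)$. Also $\sup_A|\nu P^n(A)-\mu(A)|\le d(n)\|\mathrm d\nu/\mathrm d\mu\|_{\rm osc}$.

## 2 Local weak Poincaré inequalities

### 2.1 Definitions and main result

**Definition 1.** Let $\mu(C)>0$ and let $\beta:[1,\infty)\to[0,\infty)$ decrease to $0$. We say that $P$ satisfies a *weak Poincaré inequality on $C$* if, either for $R=\mathrm{Id}$ or for $R=P$,
$$
\operatorname{Var}_C(Rf)\le s\,\mathcal E(P^*P,f)+\beta(s)\Phi(f)\qquad\text{for all }s\ge1,\ f\in\mathrm L^p(\mu).\tag{2}
$$
Following [1], we associate with $\beta$ the functions
$$
K^*(v):=\sup_{s\ge1}\frac{v-\beta(s)}s,\qquad F(x):=\int_x^{\mathfrak a}\frac{\mathrm dv}{K^*(v)}.
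$$

The function $K^*$ is increasing and $0<K^*(v)\le v$ for $v>0$. Hence $F$ is a decreasing bijection from $(0,\mathfrak a]$ to $[0,\infty)$, and $F(x)\ge\log(\mathfrak a/x)$. If $\beta(s_0)=0$, then $F^{-1}(t)\le e^{-t/s_0}$. If $\beta(s)\le c_0s^{-\alpha}$ for large $s$, then taking $s=(2c_0/v)^{1/\alpha}$ for small $v$ gives
$$
\limsup_{t\to\infty}t^\alpha F^{-1}(t)\le2c_0(2\alpha)^\alpha.\tag{3}
$$

**Remark 2.** The case $C=\mathsf E$, $R=\mathrm{Id}$ is the hypothesis of [1, Theorem 8]. Small sets are covered by $R=P$. Indeed, if $P(z,\cdot)\ge\varepsilon\nu$ for $z\in C$, then (1) and Jensen's inequality give
$$\mathcal E(P^*P,f)\ge\varepsilon\int_C[\nu(f)-Pf]^2\,\mathrm d\mu\ge\varepsilon\operatorname{Var}_C(Pf),$$
so one may take $\beta(1/\varepsilon)=0$.

**Theorem 3.** *Suppose that $P$ satisfies a weak Poincaré inequality on $C$. For integers $n,m\ge1$, put*
$$
\gamma(n,m):=\frac12\,\mathbb P(N_n<3m)^{1-2/p}+16\,\frac{n+1}m\,F^{-1}\Big(\frac m4\Big).
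$$
*Then for all $f,g\in\mathrm L^p(\mu)$,*
$$
|\langle g,P^nf\rangle-\mu(g)\mu(f)|\le\gamma(n,m)\sqrt{\Phi(f)\Phi(g)}.
$$
*In particular, $\|P^nf-\mu(f)\|_2^2\le\gamma(n,m)\Phi(f)$, and $d(n)\le\gamma(n,m)$ when $p=\infty$.*

The proof, in Appendix A, runs the recursion of [1] in the number of visits to $C$ instead of in time. For a single chain, restricting to paths with many visits destroys the centring that a Poincaré inequality requires. For a pair of chains, the restriction preserves antisymmetry, and antisymmetric functions are automatically centred on $C\times C$.

**Remark 4.** (i) For $C=\mathsf E$ we have $N_n=n+1$. For $n\ge2$, the choice $m=\lfloor(n+1)/3\rfloor$ gives $\gamma(n,m)\le80F^{-1}(n/20)$.

In [1] the supremum defining $K^*$ runs over all $s>0$. Call the resulting functions $K_0^*$ and $F_0$, and recall from [1, Appendix A] that $K_0^*(v)\le v$ for $v\le\mathfrak a$ when $\mathfrak a$ is minimal. If $\beta(1)\le v$, then $K^*(2v)\ge v$. Otherwise the values $s<1$ do not contribute to $K_0^*(v)$. So $K^*(2v)\ge K_0^*(v)$ and $F^{-1}(t)\le2F_0^{-1}(t/2)$. This recovers [1, Theorem 8] up to absolute constants.

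(ii) The coefficient $1/2$ cannot be reduced, for any $p$. Let $P$ swap two states, let $C$ be one of them, and take $\beta=0$ and $f=g=\mathbb I_C$. The covariance has modulus $1/4$ and $\Phi(f)=2^{-2/p}$. With $m=\lfloor n/6\rfloor$ we have $\mathbb P(N_n<3m)=1/2$, so the bound tends to $1/4$.

From now on, except in the proof of Theorem 3, we take $p=\infty$ and $\mathfrak a=1$.

### 2.2 Drift conditions

A drift condition controls $N_n$. It need only be assumed for $P$, with no condition on $P^*$.

**Corollary 5.** *Let $\phi:[0,\infty)\to[0,\infty)$ be concave, increasing, unbounded and $C^1$ on $(0,\infty)$, and let $h$ solve $h'=\phi(h)$, $h(0)=1$. Suppose that*
$$PV\le V-\phi(V)+b$$
*for some $V:\mathsf E\to[1,\infty)$ and $b>0$, and that $P$ satisfies a weak Poincaré inequality on a set $C\supset\{\phi(V)\le4b\}$. Then, for a constant $c$ depending only on $\phi$ and $b$,*
$$
d(n)\le c\,\Big\{\frac n{h(n/4)}+F^{-1}\Big(\frac nc\Big)\Big\},\qquad n\ge1.
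$$

For $\phi(v)\propto v^\eta$ with $0<\eta<1$, the first term has order $n^{-\eta/(1-\eta)}$, the rate obtained with small sets in [12]. For linear $\phi$ it decays geometrically.

### 2.3 Illustration: a chain with random delays

Convergent chains without a global weak Poincaré inequality are known to exist [3, Example 65]. Theorem 3 gives rates for such chains.

**Example 6.** Let $P_0$ be a $\pi_0$-invariant kernel on $\mathsf X$ satisfying the hypothesis of [1, Theorem 8] with $\beta_0(s)=O(s^{-\alpha})$, $\alpha>0$. Let $\xi$ be a nonnegative integer random variable with $\mathbb E\xi\le1/4$ and $\mathbb E\xi^{1+\alpha}<\infty$, whose support is unbounded and has arbitrarily long gaps.

Define $P$ on $\{0,1,\dots\}\times\mathsf X$ as follows. From $(k,x)$ with $k\ge1$, go to $(k-1,x)$. From $(0,x)$, go to $(\xi,y)$, where $y\sim P_0(x,\cdot)$ is independent of $\xi$. An invariant law is $\mu(k,\mathrm dx)\propto\mathbb P(\xi\ge k)\pi_0(\mathrm dx)$.

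Given $r$, choose $k\ge1$ such that $\xi$ does not charge $\{k,\dots,k+r\}$, and let $f$ be the indicator of level $k$. Levels $k$ and $k+r$ have equal mass, so $\|P^rf\|_2=\|f\|_2$, although $f$ is not constant. Hence [1, Theorem 8] applies to no power of $P$.

Now take $C=\{0\}\times\mathsf X$. Since $\mathbb P(\xi=0)\ge3/4$, conditioning on $\xi$ in (1) gives
$$\mathcal E(P^*P,f)\ge\tfrac34\,\mu(C)\,\mathcal E(P_0^*P_0,f(0,\cdot))$$
for every bounded $f$. So (2) holds with $R=\mathrm{Id}$ and $\beta(s)=\beta_0(3s/4)$.

The time one copy spends outside $C$ up to step $n$ is at most its initial level plus a sum of $n$ independent copies of $\xi$. The initial level exceeds $n/24$ with probability $O(n^{-\alpha})$. The sum exceeds $7n/24$ with probability $O(n^{-\alpha})$, because a moment of order $1+\alpha$ gives the rate $o(n^{-\alpha})$ in the weak law of large numbers [7]. Thus $\mathbb P(N_n<n/3)=O(n^{-\alpha})$, and Theorem 3 and (3) give $d(n)=O(n^{-\alpha})$. No minorization for $P_0$ has been used.

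## 3 Chains with long holding times

In this section
$$
P(z,\mathrm dy)=J(z,\mathrm dy)+[1-\lambda(z)]\,\delta_z(\mathrm dy),\qquad\lambda(z):=J(z,\mathsf E)\in(0,1],
$$
where $\mu(\mathrm dz)J(z,\mathrm dy)$ is symmetric. For a Metropolis–Hastings kernel, $J$ describes accepted moves and $\lambda$ is the acceptance probability. Put
$$H(t):=\int e^{-t\lambda}\,\mathrm d\mu.$$

The hypothesis of the next theorem says that, in any one step, the chain incurs little expected holding time outside $C$. No regularity of $H$ is needed.

**Theorem 7.** *Suppose that $P$ satisfies a weak Poincaré inequality on $C$, and that for some $\theta\in(0,1/6)$,*
$$
\int_{C^\complement}\frac{J(z,\mathrm dy)}{\lambda(y)}\le\theta^4\qquad\text{for all }z\in\mathsf E.\tag{4}
$$
*Then for $n\ge3/\theta$,*
$$
d(n)\le e^{6\theta}H\big((1-6\theta)n\big)+\frac{128}\theta\,F^{-1}\Big(\frac{\theta n}{24}\Big).
$$

The first term has a matching lower bound. As in [3, Theorem 19], the test functions are indicators of sets on which $\lambda$ is small.

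**Proposition 8.** *If $P$ is positive and $\operatorname{ess\,inf}\lambda=0$, then for every $\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{d(n)}{H((1+\delta)n)}\ge1.$$

## 4 Application to pseudo-marginal methods

We use the notation of [1, Section 4]. The *marginal* kernel $P$ is a Metropolis–Hastings kernel on $\mathsf X$ with target $\pi$, proposal $q$, acceptance ratio $\mathfrak r(x,y)$ and acceptance probability $a(x,y):=1\wedge\mathfrak r(x,y)$. The weights have laws $Q_x$ on $[0,\infty)$ with mean one. On $\mathsf E=\mathsf X\times(0,\infty)$, set
$$\tilde\pi_x(\mathrm dw):=wQ_x(\mathrm dw),\qquad\mu(\mathrm dx,\mathrm dw):=\pi(\mathrm dx)\tilde\pi_x(\mathrm dw).$$
The pseudo-marginal kernel $\tilde P$ has the form studied in Section 3, with
$$
J(x,w;\mathrm dy,\mathrm du)=q(x,\mathrm dy)Q_y(\mathrm du)\Big[1\wedge\frac{\mathfrak r(x,y)u}w\Big].
$$
In this section $d$, $\lambda$ and $H$ refer to $\tilde P$. The functions $\beta$, $K^*$ and $F$ refer to the marginal chain, through the first of the following assumptions.

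- **(A1)** $\tilde P$ is positive, and $\operatorname{Var}_\pi(g)\le s\,\mathcal E(P,g)+\beta(s)\|g\|_{\rm osc}^2$ for all $s\ge1$ and bounded $g$, where $\beta$ decreases to $0$.
- **(A2)** The weights are uniformly integrable: $\sup_x\tilde\pi_x(w>t)\to0$ as $t\to\infty$.
- **(A3)** $\int a(x,y)q(x,\mathrm dy)\ge a_0>0$ for all $x$.

Positivity is also assumed in [1]. It holds for independent proposals and for Gaussian or Student random walks [5, Proposition 16].

Assumptions (A2) and (A3) are additional to those of [1], whose bound remains available when they fail. Assumption (A2) is automatic if $Q_x$ does not depend on $x$. Assumption (A3) holds if $\pi$ is atomless and $P$ has a spectral gap, as one sees by testing on indicators of sets of small measure. It also holds for a symmetric random walk when $\nabla\log\pi$ is $\ell$-Lipschitz, since one of the increments $\pm\zeta$ is then accepted with probability at least $e^{-\ell|\zeta|^2/2}$.

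Throughout, fix $M\ge1$ with $\tilde\pi_x(w\le M)\ge1/2$ for all $x$.

### 4.1 An additive bound

**Lemma 9.** *Assume (A1)–(A3). Then*
$$\lambda(x,w)\ge\frac{a_0}{2(w\vee M)}.\tag{5}$$
*For each $L\ge M$, the kernel $\tilde P$ satisfies a weak Poincaré inequality on $C=\{w\le L\}$, whose associated function $F_C$ obeys*
$$F_C(r)\le16M\,F(r/4)+\frac{8L}{a_0}\log\frac1r,\qquad0<r\le1.\tag{6}$$

*Proof.* We factorize the acceptance probability as in [1, 10, 17], and then separate the two weights:
$$
w\wedge(\mathfrak r(x,y)u)\ge a(x,y)(w\wedge u)\ge a(x,y)\frac{(w\wedge M)(u\wedge M)}M.\tag{7}
$$
Let $m_x:=\int(w\wedge M)Q_x(\mathrm dw)\ge1/2$. Integrating (7) against $q(x,\mathrm dy)Q_y(\mathrm du)$ and dividing by $w$ gives (5).

For bounded $f$, let $\bar f(x)$ and $v(x)$ be the mean and variance of $f(x,\cdot)$ under $(w\wedge M)Q_x(\mathrm dw)/m_x$. By (7) and the symmetry of $\pi(\mathrm dx)q(x,\mathrm dy)a(x,y)$,
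$$
\begin{aligned}
\mathcal E(\tilde P,f)&\ge\frac1{2M}\int\pi(\mathrm dx)q(x,\mathrm dy)a(x,y)\,m_xm_y\big\{[\bar f(x)-\bar f(y)]^2+v(x)+v(y)\big\}\\
&\ge\frac1{4M}\mathcal E(P,\bar f)+\frac{a_0}{2M}\int\pi(\mathrm dx)\,m_xv(x)\\
&\ge\frac1{4M}\mathcal E(P,\bar f)+\frac{a_0}{2L}\int_C(f-\bar f)^2\,\mathrm d\mu.
\end{aligned}
$$
The last step uses $w\wedge M\ge wM/L$ on $C$. Now $\|\bar f\|_{\rm osc}\le\|f\|_{\rm osc}$ and $\operatorname{Var}_C(f)\le2\operatorname{Var}_\pi(\bar f)+2\int_C(f-\bar f)^2\,\mathrm d\mu$. So (A1) gives, for $s\ge1$,
$$
\operatorname{Var}_C(f)\le\Big(8Ms+\frac{4L}{a_0}\Big)\mathcal E(\tilde P^2,f)+2\beta(s)\|f\|_{\rm osc}^2.
$$
Together with the trivial bound $\operatorname{Var}_C(f)\le\|f\|_{\rm osc}^2$, this is an inequality of the form (2). If $t>0$ and $\beta(s)<t/4$, its function $K_C^*$ satisfies
$$
\frac1{K_C^*(t)}\le\frac{16Ms}t+\frac{8L}{a_0t}\le\frac{4Ms}{t/4-\beta(s)}+\frac{8L}{a_0t}.
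$$
The infimum over such $s$ is $4M/K^*(t/4)+8L/(a_0t)$. Integrating in $t$ gives (6). ∎

**Theorem 10.** *Assume (A1)–(A3). Let $\theta\in(0,1/6)$, and choose $L\ge M$ with $\sup_x\tilde\pi_x(w>L)\le a_0\theta^4/2$. For $\epsilon\in(0,1)$ and $r:=\theta\epsilon/512$,*
$$
d(n)\le e^{6\theta}H\big((1-6\theta)n\big)+\epsilon\qquad\text{whenever}\qquad n\ge\frac{384}\theta\Big\{MF(r)+\frac L{a_0}\log\frac1r\Big\}.\tag{8}
$$
*In particular, with $c_\theta:=\theta/[384(M+L/a_0)]$,*
$$
d(n)\le e^{6\theta}H\big((1-6\theta)n\big)+\frac{512}\theta F^{-1}(c_\theta n),\qquad n\ge1.\tag{9}
$$
*Conversely, $d(n)\ge\beta^\star(n)$, where $\beta^\star$ is the smallest function allowed in (A1).*

*Proof.* Take $C=\{w\le L\}$. By (5), the left side of (4) is at most
$$\sup_y\int_{u>L}\frac{2u}{a_0}\,Q_y(\mathrm du)\le\theta^4.$$
By (6), the condition on $n$ in (8) gives $\theta n/24\ge F_C(4r)$, and it also gives $n\ge3/\theta$. So Theorem 7 yields (8). For (9), use $\log(1/r)\le F(r)$ and take $r=F^{-1}(c_\theta n)$. The claim is trivial if the corresponding $\epsilon$ is at least $1$.

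For the converse, let $g$ depend only on $x$. Jensen's inequality gives $\int[w\wedge(\mathfrak ru)]\,Q_x(\mathrm dw)Q_y(\mathrm du)\le1\wedge\mathfrak r$, so $\mathcal E(\tilde P,g)\le\mathcal E(P,g)$. Since $1-t^n\le n(1-t)$ on $[0,1]$,
$$
\operatorname{Var}_\pi(g)\le\mathcal E(\tilde P^n,g)+d(n)\|g\|_{\rm osc}^2\le n\,\mathcal E(P,g)+d(n)\|g\|_{\rm osc}^2.\qquad∎
$$

### 4.2 Exact rates

Let $\bar r(x):=\int\mathfrak r(x,y)q(x,\mathrm dy)$. Then $\bar r\ge a_0$ and $\pi(\bar r)\le1$.

**Corollary 11.** *Assume (A1)–(A3).*

1. *Suppose that $P$ has a spectral gap, and that $Q_x$ has unbounded support for a set of $x$ of positive measure. Then for every $\delta\in(0,1)$ and all large $n$,*
$$(1-\delta)H\big((1+\delta)n\big)\le d(n)\le(1+\delta)H\big((1-\delta)n\big).$$

2. *If $\beta(s)=O(s^{-\alpha_1})$ and $\sup_x\tilde\pi_x(w>t)=O(t^{-\alpha_2})$, with $\alpha_1,\alpha_2>0$, then*
$$d(n)=O\big(n^{-(\alpha_1\wedge\alpha_2)}\big).$$

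3. *In the setting of part 2, suppose also that $t^{\alpha_2}\tilde\pi_x(w>t)\to c(x)$ for each $x$, with $\pi(c)>0$. If $\beta^\star(s)\asymp s^{-\alpha_1}$, then $d(n)\asymp n^{-(\alpha_1\wedge\alpha_2)}$. If $\beta(s)=o(s^{-\alpha_2})$, then*
$$\lim_{n\to\infty}n^{\alpha_2}d(n)=\Gamma(1+\alpha_2)\int\frac{c(x)}{\bar r(x)^{\alpha_2}}\,\pi(\mathrm dx).\tag{10}$$

**Remark 12.** In part 2, the composition rule of [1, Section 3] gives the exponent $\alpha_1\alpha_2/(1+\alpha_1+\alpha_2)$. For $\alpha_1=\alpha_2=2$ that is the rate $n^{-4/5}$, against $n^{-2}$ here. When $P$ has spectral gap $C_{\rm P}$, the bound of [1] has the right exponent but carries a factor $C_{\rm P}^{-1-\alpha_2}$. By (10), the true leading constant does not involve the gap.

### 4.3 Lognormal example

Assume (A1) and (A3), and let $P$ have spectral gap at least $C_{\rm P}\in(0,1]$. Let $\log W\sim N(-\sigma^2/2,\sigma^2)$ under $Q_x$, with $\sigma\le1$. Under $\tilde\pi_x$ the mean of $\log W$ is $\sigma^2/2$. We may therefore take $M=2$, $\theta=1/12$, and $L$ depending only on $a_0$.

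For $\epsilon\in(0,1)$, put $\Lambda:=\log(5/\epsilon)$ and $\ell:=2e^{\sigma\sqrt{2\Lambda}}$. The Gaussian tail bound and (5) give $H(n/2)\le e^{-\Lambda}+e^{-a_0n/(4\ell)}$. Apply (8) with accuracy $e^{-\Lambda}$. For a constant $c$ depending only on $a_0$, this yields
$$
d(n)\le\epsilon\qquad\text{whenever}\qquad n\ge c\,\Lambda\Big(\frac1{C_{\rm P}}+e^{\sigma\sqrt{2\Lambda}}\Big).
$$
In the corresponding bound of [1, Section 4.5], the inverse gap multiplies the exponential term.

As in [1], let one iteration cost $\sigma_0^2/\sigma^2$. Put $G:=\log(e/C_{\rm P})$ and choose $\sigma=1\wedge(G/\sqrt{2\Lambda})$. The total cost is then of order at most
$$
\frac{\sigma_0^2}{C_{\rm P}}\Big(\Lambda+\frac{\Lambda^2}{G^2}\Big),\qquad\text{compared with}\qquad\frac{\sigma_0^2}{C_{\rm P}}(\Lambda+G)^2\quad\text{in [1]}.
$$
For fixed $a_0$, this gains a factor of order at least $G$. The choice is $\sigma=1$ whenever $\Lambda\le G^2/2$, in line with the tuning derived from asymptotic variances in [10].

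## A Proofs for Section 2

Write $\mathbf Z_k:=(Z_k,Z_k')$, $T:=P\otimes P$ and $D:=C\times C$. Norms of functions on $\mathsf E^2$ are taken with respect to $\mu\otimes\mu$.

We first pass to the adjoint. For global inequalities, comparisons of this type are used in [11].

**Lemma 13.** *Let $g\in\mathrm L^p(\mu)$ and $s\ge1$. If (2) holds with $R=\mathrm{Id}$, then*
$$\operatorname{Var}_C(P^*g)\le s\,\mathcal E(PP^*,g)+\beta(s)\Phi(g).$$
*If (2) holds with $R=P$, then*
$$\operatorname{Var}_C(g)\le2s\,\mathcal E(PP^*,g)+2\beta(s)\Phi(g).$$

*Proof.* Expanding the squares shows that
$$\mathcal E(PP^*,g)=\mathcal E(P^*P,P^*g)+\|g-PP^*g\|_2^2.$$
Apply (2) to $f=P^*g$. This gives the first claim. For the second, use also $\operatorname{Var}_C(g)\le2\operatorname{Var}_C(PP^*g)+2\|g-PP^*g\|_2^2$ and $s\ge1$. ∎

The next lemma is a form of the usual tensorization of variance.

**Lemma 14.** *Let $R\in\{\mathrm{Id},P\}$ and $s,r\ge0$. Suppose that $\operatorname{Var}_C(Rf)\le s\,\mathcal E(P^*P,f)+r\Phi(f)$ for all $f\in\mathrm L^p(\mu)$. If $G\in\mathrm L^p(\mu\otimes\mu)$ satisfies $G(z,z')=-G(z',z)$, then*
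$$
\|\mathbb I_D\,(R\otimes R)G\|_2^2\le2s\big(\|G\|_2^2-\|TG\|_2^2\big)+8r\|G\|_p^2.
$$
*The same statement holds with $P^*$ in place of $P$.*

*Proof.* The function $A:=(R\otimes R)G$ is antisymmetric. Let $\nu:=\mu(\cdot\mid C)$ and $u(z'):=\int A(z,z')\nu(\mathrm dz)$, so that $\nu(u)=0$. In $\mathrm L^2(\nu\otimes\nu)$, the projections of $A$ onto functions of a single coordinate are $u(z')$ and $-u(z)$, and these are orthogonal. Bessel's inequality gives $2\nu(u^2)\le(\nu\otimes\nu)(A^2)$. Therefore
$$
\int_C\operatorname{Var}_C\big(A(\cdot,z')\big)\,\mu(\mathrm dz')=\mu(C)^2\big[(\nu\otimes\nu)(A^2)-\nu(u^2)\big]\ge\tfrac12\|\mathbb I_DA\|_2^2.
$$
Put $B:=(\mathrm{Id}\otimes R)G$, apply the hypothesis to each section $B(\cdot,z')$, and integrate over all $z'\in\mathsf E$. This gives
$$
\tfrac12\|\mathbb I_DA\|_2^2\le s\big(\|B\|_2^2-\|(P\otimes\mathrm{Id})B\|_2^2\big)+4r\int\|B(\cdot,z')\|_p^2\,\mu(\mathrm dz').
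$$
For either choice of $R$, we have $\|B\|_2\le\|G\|_2$ and $\|(P\otimes\mathrm{Id})B\|_2\ge\|TG\|_2$. As $p\ge2$, the last integral is at most $\|B\|_p^2\le\|G\|_p^2$. Only the contraction properties of $P$ were used, and $P^*$ shares them. ∎

Fix $n$, and $f,g$ with $\Phi(f)=\Phi(g)=1$. For $k,j\ge0$, define functions on $\mathsf E^2$ by
$$
\begin{aligned}
U_k^j(\mathbf Z_0)&:=\mathbb E\Big[\Delta f(\mathbf Z_k)\,\mathbb I\Big\{\sum_{i=1}^k\mathbb I_D(\mathbf Z_i)\ge j\Big\}\,\Big|\,\mathbf Z_0\Big],\\
\tilde U_k^j(\mathbf Z_k)&:=\mathbb E\Big[\Delta g(\mathbf Z_0)\,\mathbb I\Big\{\sum_{i=0}^{k-1}\mathbb I_D(\mathbf Z_i)\ge j\Big\}\,\Big|\,\mathbf Z_k\Big],
\end{aligned}
$$
and set
$$
e_j:=\frac1{n+1}\sum_{k=0}^n\|\mathbb I_DU_k^j\|_2^2,\qquad\tilde e_j:=\frac1{n+1}\sum_{k=0}^n\|\mathbb I_D\tilde U_k^j\|_2^2.
$$

**Lemma 15.** *For every $j\ge0$, both $e_j$ and $\tilde e_j$ are at most $16F^{-1}(j/4)$.*

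*Proof.* Exchanging the two chains preserves their joint law and the set $D$, so each $U_k^j$ is antisymmetric. Fix $j$ and put
$$G_k:=\mathbb I_DU_k^j+\mathbb I_{D^\complement}U_k^{j+1}.$$
Then $G_k$ is antisymmetric. Also $|G_k|\le T^k|\Delta f|$, so $\|G_k\|_p\le1$. Conditioning on the first step gives $U_{k+1}^{j+1}=TG_k$. Hence
$$
\|G_k\|_2^2-\|TG_k\|_2^2=\|\mathbb I_DU_k^j\|_2^2-\|\mathbb I_DU_k^{j+1}\|_2^2+\|U_k^{j+1}\|_2^2-\|U_{k+1}^{j+1}\|_2^2.
$$
The last two terms telescope, and $U_0^{j+1}=0$. Consequently
$$
0\le\frac1{n+1}\sum_{k=0}^n\big(\|G_k\|_2^2-\|TG_k\|_2^2\big)\le e_j-e_{j+1}.
$$

Apply Lemma 14 to each $G_k$ and average over $k$. If $R=\mathrm{Id}$, the left sides average to $e_j$. If $R=P$, they average to at least $e_{j+1}$, again because $U_0^{j+1}=0$. In both cases,
$$e_j\le(2s+1)(e_j-e_{j+1})+8\beta(s),\qquad s\ge1.$$

Read backwards, the stationary path is a Markov chain with operator $P^*\otimes P^*$. So the same argument applies to $\tilde e_j$, using the inequalities of Lemma 13. The first of these gives the same constants, and the second gives $4s$ and $16\beta(s)$.

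Let $x_j$ denote either $e_j/16$ or $\tilde e_j/16$. In every case $x_j\le4s(x_j-x_{j+1})+\beta(s)$ for all $s\ge1$, that is,
$$x_j-x_{j+1}\ge\tfrac14K^*(x_j).$$
Moreover $x_0\le\mathfrak a$, since $\|\Delta f\|_2^2=2\operatorname{Var}_\mu(f)\le2\mathfrak a$ and likewise for $g$. We finish as in [1]. As long as $x_{j+1}>0$, monotonicity of $K^*$ gives
$$F(x_{j+1})-F(x_j)\ge\frac{x_j-x_{j+1}}{K^*(x_j)}\ge\frac14.$$
Thus $x_j\le F^{-1}(j/4)$. ∎

*Proof of Theorem 3.* By homogeneity, assume $\Phi(f)=\Phi(g)=1$. Put $Y:=\Delta g(\mathbf Z_0)\Delta f(\mathbf Z_n)$. Since the copies are independent,
$$\langle g,P^nf\rangle-\mu(g)\mu(f)=\tfrac12\,\mathbb EY.$$
Among the visits to $D$ during $\{0,\dots,n\}$, exactly $(N_n-i-j)_+$ are preceded by at least $i$ visits and followed by at least $j$ visits. Given $\mathbf Z_k$, the past and the future are independent. Summing over the time $k$ of such a visit and using the Cauchy–Schwarz inequality,
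$$
\big|\mathbb E[Y(N_n-i-j)_+]\big|=\Big|\sum_{k=0}^n\langle\mathbb I_D\tilde U_k^i,U_{n-k}^j\rangle\Big|\le(n+1)\sqrt{\tilde e_i\,e_j}.\tag{11}
$$
Let
$$\chi:=\frac{(N_n-2m)_+-(N_n-3m)_+}m.$$
Then $0\le1-\chi\le\mathbb I\{N_n<3m\}$, so Hölder's inequality gives
$$|\mathbb E[Y(1-\chi)]|\le\mathbb P(N_n<3m)^{1-2/p}.$$
Using (11) with $(i,j)=(m,m)$ and $(m,2m)$, together with Lemma 15,
$$|\mathbb E[Y\chi]|\le32\,\frac{n+1}mF^{-1}(m/4).$$
Adding these bounds and dividing by two proves the covariance inequality. Taking $g=P^nf$ gives the $\mathrm L^2$ bound. ∎

*Proof of Corollary 5.* Let $\bar V(z,z'):=V(z)+V(z')$. Since $\phi$ is subadditive, $T\bar V\le\bar V-\phi(\bar V)+2b$. By invariance and Jensen's inequality, the functions $\bar V\wedge r-(\bar V-\phi(\bar V)+2b)\wedge r$ have nonpositive integrals. They are bounded below by $-2b$, so Fatou's lemma as $r\to\infty$ gives $\mathbb E\,\phi(\bar V(\mathbf Z_0))\le2b$.

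Put $U:=h^{-1}(\bar V)$, $\varepsilon:=2b/\phi(\bar V)$ and $\kappa:=2b/\phi(2)$. Then $\varepsilon\le\frac12+\kappa\mathbb I_D$.

We use the functions $v\mapsto h(h^{-1}(v)+t)$, $t\ge0$, of [9]. Their derivatives are $h'(h^{-1}(v)+t)/h'(h^{-1}(v))$, which are nonincreasing in $v$ because $(\log h')'=\phi'(h)$ is nonincreasing. So these functions are concave. As $h$ is convex, whenever $t+\varepsilon-1\ge0$ we have
$$
T[h(U+t)]\le h(U+t)+(\varepsilon-1)h'(U+t)\le h(U+t+\varepsilon-1).
$$

Write $U_k:=U(\mathbf Z_k)$ and $\varepsilon_k:=\varepsilon(\mathbf Z_k)$. Define $W_0:=0$ and $W_{k+1}:=(W_k+1-\varepsilon_k)_+$. Taking $t=W_{k+1}$ above,
$$
\mathbb E[h(U_{k+1}+W_{k+1})\mid\mathbf Z_0,\dots,\mathbf Z_k]\le h\big(U_k+\max\{W_k,\varepsilon_k-1\}\big)\le h(U_k+W_k)+B.
$$
Here $B=B(\phi,b)$ bounds $h(U+\varepsilon-1)$ on $\{\varepsilon>1\}$, a set on which $\bar V$ is bounded. Hence $\mathbb E[h(W_n)\mid\mathbf Z_0]\le\bar V(\mathbf Z_0)+Bn$.

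Also $W_n\ge\sum_{k<n}(1-\varepsilon_k)\ge n/2-\kappa N_n$. With $r:=h(n/4)$, the conditional Markov inequality and the bound $1\wedge(v/r)\le\phi(v)/\phi(r)$ give
$$
\mathbb P\Big(N_n\le\frac n{4\kappa}\Big)\le\frac{2b}{\phi(r)}+\frac{Bn}r.
$$
Convexity of $h$ gives $r\le1+n\phi(r)/4$, so the right side is $O(n/r)$. Apply Theorem 3 with $m=\lfloor n/(12\kappa)\rfloor$, and enlarge $c$ to cover $n<12\kappa$. ∎

## B Proofs for Section 3

*Proof of Theorem 7.* We will show that
$$
\mathbb P(N_n\le\theta n)\le2e^{6\theta}H\big((1-6\theta)n\big).\tag{12}
$$
The result then follows from Theorem 3 with $m=\lfloor\theta n/3\rfloor\ge\theta n/6$.

*Step 1: an exponential moment.* Put $S:=C^\complement$ and $v:=\mathbb I_S/\lambda$, so that (4) reads $Jv\le\theta^4$. By symmetry, $\mu(S)=\mu(\lambda v)=\mu(Jv)\le\theta^4$. For $\ell\ge1$, let
$$S_\ell:=\{0<v\le\ell\},\qquad\psi:=1+\frac{v\,\mathbb I_{S_\ell}}{\theta^2\ell}.$$
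Then $P\psi\le\psi+(\theta^4-\mathbb I_{S_\ell})/(\theta^2\ell)$. Since $\psi=1$ off $S_\ell$ and $\psi\le1+\theta^{-2}$ on $S_\ell$, it follows that
$$P\psi\le\psi\exp\{(\theta^2-\mathbb I_{S_\ell})/\ell\}.$$
Iterating, a chain with initial law $\nu$ satisfies
$$
\mathbb E_\nu\exp\Big(\frac1\ell\sum_{i=0}^n\mathbb I_{S_\ell}(Z_i)\Big)\le\nu(\psi)\,e^{\theta^2(n+1)/\ell}.\tag{13}
$$
If $z\in S$ and $\ell=1/\lambda(z)$, then $\nu(\psi)\le1+\theta^2$ both for $\nu=\mu$ and for $\nu=J(z,\cdot)/\lambda(z)$.

*Step 2: decomposition at the largest value of $v$.* Mark each transition as a *move* (drawn from $J$) or a *hold*. By reversibility, $Z$ extends to a stationary marked chain indexed by $\mathbb Z$. Given $Z_k=z$, its past and future are independent copies of the marked chain started at $z$.

Condition on $Z_k=z\in S$, and write $\lambda=\lambda(z)$ and $\ell=1/\lambda$. Define the following variables.

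- $Y_+$ is the number of steps after $k$ up to and including the first move.
- $X_+$ counts the visits of $Z$ to $S_\ell$ at times $k+Y_+,\dots,k+Y_++n$.
- $Y_-$ and $X_-$ are defined in the same way backwards in time.
- $X'$ counts the visits of $Z'$ to $S_\ell$ at times $0,\dots,n$.

These five variables are independent, their laws do not depend on $k$, and $Y_\pm$ are geometric with parameter $\lambda$. For $X:=X_-+X_++X'$, the bound (13) gives
$$
A:=\mathbb Ee^{\lambda X}\le\exp\{3\theta^2(2+n\lambda)\}.\tag{14}
$$

Let $j:=\lfloor\theta n\rfloor$. On $\{N_n\le j\}$, at least one chain visits $S$ by time $n$. At the cost of a factor $2$, we may assume that the maximum of $v$ along the two paths on $\{0,\dots,n\}$ is attained by $Z$. Let $k$ be the first time $Z$ attains it. Then either $k=0$ or $Y_-=1$, and every visit to $S$ during $\{0,\dots,n\}$ is a visit to $S_\ell$. Counting the times in $\{0,\dots,n\}$, and then those in $\{0,\dots,k-1\}$, gives
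$$n+1\le j+Y_++X,\qquad k\le j+X.$$
We sum over $k$ and use $\mathbb P(Y_-=1)=\lambda$ to obtain
$$
\mathbb P(N_n\le j)\le2\int_S\mu(\mathrm dz)\,\mathbb E\Big[\big(1+\lambda(j+X)\big)\,\mathbb P(Y_+>n-j-X\mid X)\Big].\tag{15}
$$

*Step 3: evaluation.* For every integer $y$, of either sign, $\mathbb P(Y_+>y)\le e^{-(1-\theta)\lambda y}$. Also $1+\lambda(j+X)\le e^{\lambda j}(1+\lambda X)$. So the expectation in (15) is at most
$$e^{-(1-3\theta)\lambda n}\,\mathbb E\big[(1+\lambda X)e^{(1-\theta)\lambda X}\big].$$
For $x\ge0$, the inequality $x\le(e^{\theta x}-1)/\theta$ gives
$$(1+x)e^{(1-\theta)x}\le\frac{e^x}\theta-\Big(\frac1\theta-1\Big)e^{(1-\theta)x}\le1+\frac{e^x-1}\theta.$$
By Bernoulli's inequality and (14),
$$\mathbb E\big[(1+\lambda X)e^{(1-\theta)\lambda X}\big]\le1+\frac{A-1}\theta\le A^{1/\theta}\le e^{6\theta+3\theta\lambda n}.$$
Substituting in (15) proves (12). ∎

*Proof of Proposition 8.* Let $A_\kappa:=\{\lambda\le\kappa\}$ and $p_\kappa:=\mu(A_\kappa)$. Then $p_\kappa>0$, and $p_\kappa\to0$ as $\kappa\downarrow0$. Put $t:=(1+\delta)n$ and fix $K>0$. We split $H(t)$ according to whether $\lambda\le K/n$.

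For $\kappa=K/n$, considering only paths that never move gives
$$d(n)\ge\int_{A_\kappa}(1-\lambda)^n\,\mathrm d\mu-p_\kappa^2=(1-o(1))\int_{A_\kappa}e^{-n\lambda}\,\mathrm d\mu,$$
because the last integral is at least $e^{-K}p_\kappa$. So this part of $H(t)$ is at most $(1+o(1))d(n)$.

For the other part, let $f=\mathbb I_{A_\kappa}-p_\kappa$. Then $\|f\|_2^2=p_\kappa(1-p_\kappa)$ and $\mathcal E(P,f)\le\kappa p_\kappa$. Jensen's inequality for the spectral measure of $f$ shows that there is $\kappa_0>0$ such that, for all $\kappa\le\kappa_0$ and all $n$,
$$
d(n)\ge p_\kappa(1-p_\kappa)\Big(1-\frac\kappa{1-p_\kappa}\Big)^n\ge\frac{p_\kappa}2\,e^{-(1+\delta/2)\kappa n}.
$$
Therefore
$$
\int_{\lambda>K/n}e^{-t\lambda}\,\mathrm d\mu\le\int_{K/n}^\infty te^{-t\kappa}p_\kappa\,\mathrm d\kappa\le\frac8\delta e^{-\delta K/2}d(n)+e^{-t\kappa_0}.
$$
The last term is $o(H(t))$, since $H(t)\ge p_{\kappa_0/2}\,e^{-t\kappa_0/2}$. Hence $\limsup_nH(t)/d(n)\le1+8\delta^{-1}e^{-\delta K/2}$. Let $K\to\infty$. ∎

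## C Proof of Corollary 11

By monotone convergence,
$$
w\lambda(x,w)=\int q(x,\mathrm dy)Q_y(\mathrm du)\,[w\wedge(\mathfrak r(x,y)u)]\ \uparrow\ \bar r(x)\qquad\text{as }w\to\infty,\tag{16}
$$
and $\bar r$ is finite almost everywhere.

*Part 1.* By (16), $\lambda(x,w)\le\bar r(x)/w$, so $\operatorname{ess\,inf}\lambda=0$. Proposition 8 gives the lower bound. Moreover $H$ decays more slowly than any exponential, whereas $F^{-1}$ decays exponentially. The upper bound follows from (9) with $\theta$ small.

*Part 2.* By (5), for small $\kappa$ the inequality $\lambda\le\kappa$ forces $w\ge a_0/(2\kappa)$. So there is a constant $c_1$ with
$$\tilde\pi_x(\lambda\le\kappa)\le c_1\kappa^{\alpha_2}\qquad\text{for all }x\text{ and }\kappa>0.\tag{17}$$
Hence
$$H(t)=\int_0^\infty e^{-u}\mu(\lambda\le u/t)\,\mathrm du=O(t^{-\alpha_2}).\tag{18}$$
The claim follows from (3) and (9).

*Part 3.* By (5) and (16), for almost every $x$, every $\eta\in(0,1)$ and all sufficiently small $\kappa$,
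$$\{w\ge\bar r(x)/\kappa\}\subset\{\lambda(x,\cdot)\le\kappa\}\subset\{w\ge(1-\eta)\bar r(x)/\kappa\}.$$
Thus $\kappa^{-\alpha_2}\tilde\pi_x(\lambda\le\kappa)\to c(x)\bar r(x)^{-\alpha_2}$ as $\kappa\downarrow0$. By (17) and dominated convergence in (18), $t^{\alpha_2}H(t)$ converges to the right side of (10). Call this limit $I$, and note that $0<I<\infty$.

Proposition 8, with $\delta\downarrow0$, gives $\liminf_nn^{\alpha_2}d(n)\ge I$. Together with $d(n)\ge\beta^\star(n)$ and part 2, this proves the first assertion.

If $\beta(s)=o(s^{-\alpha_2})$, then $F^{-1}(t)=o(t^{-\alpha_2})$ by (3). So (9) gives
$$\limsup_{n\to\infty}n^{\alpha_2}d(n)\le e^{6\theta}(1-6\theta)^{-\alpha_2}I.$$
Letting $\theta\downarrow0$ proves (10). ∎
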